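# LIPSCHITZ MANIFOLDS, DEGREE, AND STABLE SELECTIONS FROM SOLUTION MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a closed, locally bounded multifunction on a connected open subset of $\mathbb R^N$ whose graph is a Lipschitz manifold of dimension $N$. If its degree is odd, we prove that it has a selection of locally bounded variation whose derivative is almost everywhere a proto-derivative. For a bounded multifunction the variation, jumps included, is controlled by the area of the graph. Similarly, a Lipschitz mapping from a bounded domain in $\mathbb R^N$ to $\mathbb R^N$ has a right inverse of bounded variation on every region where its degree is nonzero. For variational inequalities on a compact convex set with uniformly bounded and uniformly Lipschitz data, we give a randomized choice of an exact solution of the randomly tilted problem that is Lipschitz in expectation with respect to the data. Monotonicity is not needed. The results apply to KKT pairs under the basic constraint qualification when the feasible sets are strongly amenable, locally uniformly bounded, and of odd Euler characteristic.

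**Key words:** Lipschitz manifold; proto-derivative; bounded variation; selection; sensitivity analysis

## 1. INTRODUCTION

Many problems of optimization and equilibrium in $x\in\mathbb R^n$, depending on a parameter $w\in\mathbb R^d$, have a feasible set of the form

$$C(w)=\{x\in X: F(w,x)\in K\},\tag{1}$$

where $X$ is closed, $K\subseteq\mathbb R^m$ is a closed convex cone, and $F$ is of class $\mathcal C^2$. Their first-order conditions ask for a point $x$ and a multiplier $y$ with

$$y\in N_K\big(F(w,x)\big),\qquad v-G(w,x)-\nabla_xF(w,x)^\top y\in N_X(x).\tag{2}$$

Here $N_K$ and $N_X$ are normal cones, $G$ is of class $\mathcal C^1$, and $v\in\mathbb R^n$ is a tilt. When $G=\nabla_xf_0$, these are the Karush-Kuhn-Tucker (KKT) conditions for minimizing $f_0(w,x)-\langle v,x\rangle$ over $C(w)$. Other choices of $G$ give variational inequalities, such as those for Nash equilibria. The basic constraint qualification at $x\in C(w)$ is

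$$y\in N_K\big(F(w,x)\big),\quad -\nabla_xF(w,x)^\top y\in N_X(x)\quad\Longrightarrow\quad y=0.\tag{3}$$

We write $S_{\rm KKT}(v,w)$ for the set of pairs $(x,y)$ satisfying (2), and $S_{\rm stat}(v,w)$ for the set of their $x$-components. We say that $w$ *includes the canonical perturbation* if $w=(u,w')$ and $F(w,x)=F_0(w',x)+u$.

Sensitivity analysis asks how fast solutions change with the parameters. The standard Lipschitz estimates assume enough regularity to make a solution locally unique; see [19], [9], and for recent work [5]. Such assumptions cannot hold throughout a region in which solutions appear and disappear.

Levy and Rockafellar [15] proposed to do without uniqueness. For optimization problems with the canonical perturbation and a strongly amenable set $X$, they proved that the graph of $S_{\rm KKT}$ is a Lipschitz manifold with the dimension of the parameter space. They regarded this as evidence that the multifunction behaves like a function, with proto-derivatives as its rates of change.

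A proto-derivative, however, is local to one point of the graph. It says nothing about the cost of passing to a distant solution when a branch ends. We show that the geometry of the graph, together with its degree, controls this cost too. Solutions can be chosen so that their total variation, including all jumps between branches, is bounded in terms of the area of the graph. This is a global implicit function theorem with no nonsingularity hypothesis.

Section 2 contains the main new tool. It is a random rule that picks one point from each finite set of odd cardinality in a cube, or from each signed configuration of positive total charge. The rule is Lipschitz in expectation for a transportation distance, with a constant independent of the number of points.

In Section 3 we apply the rule to closed, locally bounded multifunctions whose graphs are Lipschitz manifolds of odd degree (Theorem 3.2), and to Lipschitz equations of nonzero degree (Theorem 3.3). An example shows that the degree hypothesis cannot be dropped, and that even under this hypothesis the solution of least norm may have infinite variation.

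Section 4 returns to (2). For nonmonotone variational inequalities on a compact convex set, one rule serves all data obeying a given Lipschitz and supremum bound (Theorem 4.1). For moving constraints, we obtain selections from $S_{\rm stat}$, and from $S_{\rm KKT}$ when the canonical perturbation is included (Theorem 4.2). This requires (3), strong amenability, local boundedness, and odd Euler characteristic. Levy and Rockafellar asked what survives of their geometry when $u$, $y$ or $v$ is suppressed. We do not decide whether the reduced graphs are manifolds. We show that the selection property survives the suppression of $u$ and $y$, and the fixing of almost any $v$.

With one parameter, Browder's theorem [6] supplies a connected set of fixed points to follow. With several parameters, the choices made along different curves must be reconciled. Bounded variation has been established for monotone operators [1], for inverses of homeomorphisms [12], for liftings to covering spaces [7], and for roots of polynomials with sufficiently smooth coefficients [17]. Continuous random selections of equilibria exist for generic smooth economies [16]. Global minimizers over a fixed set are stable in the mean under random tilts [23], by an argument that needs an objective function. These results do not cover general Lipschitz mappings that fold.

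That the *whole fiber* of a cycle has bounded variation in a transportation distance is the slicing principle of [13] and [3]. We prove the versions we need. The new step is the passage from the fiber to one of its points.

## 2. SELECTION FROM FINITE CONFIGURATIONS

Let $\mathbb A$ be $\mathbb Z$ or $\mathbb Z_2$. Call an element *positive* if it is greater than $0$ in the first case and equal to $1$ in the second. In both cases a positive sum has a positive term. All cubes have sides parallel to the axes.

**Definition 2.1.** *A configuration is a finitely supported function $T:\mathbb R^k\to\mathbb A$. The charge of a set $E$ is $T(E)=\sum_{x\in E}T(x)$, and $T$ is admissible if $T(\mathbb R^k)$ is positive. Let $[a]$ denote the unit charge at $a$. For configurations with the same total charge, put*

$$\mathbf d(T,T')=\inf\Big\{\sum_i|a_i'-a_i|_1:\ T'-T=\sum_i\big([a_i']-[a_i]\big)\Big\},$$

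*the sums being finite.*

For $\mathbb A=\mathbb Z_2$, the admissible configurations are the finite sets of odd cardinality.

**Theorem 2.2.** *There is an absolute constant $\kappa$ with the following property. For each closed cube $Q_0\subset\mathbb R^k$ there are a probability space and a jointly measurable rule $\Lambda(T)=\Lambda_\omega(T)$ that assigns a point of positive charge to each admissible configuration $T$ supported in $Q_0$, and satisfies*

$$\mathbb E\,|\Lambda(T)-\Lambda(T')|_\infty\le\kappa\,\mathbf d(T,T')\tag{4}$$

*whenever $T$ and $T'$ have the same total charge.*

A point of positive charge can always be found by repeatedly subdividing a cube of positive charge. With a randomly shifted grid, moving one point by $\delta$ may alter the choice at scale $\ell$ with probability of order $\delta/\ell$. Every scale then adds $\delta$ to the error estimate, and the sum diverges.

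Our rule instead follows a weighted center for as long as one cluster dominates. It commits to a cube only when a disjoint cube of positive charge is also available. Each commitment discards the moving point with probability at least $1/2$.

In the rest of this section, $|\cdot|$ is the maximum norm, $B(c,r)$ is its closed ball, $\|\cdot\|$ is the total variation of a measure, and $C$ denotes absolute constants. We fix

$$R=2^{12},\qquad\varepsilon=2^{-15}.$$

The rule works in rounds. A round starts from an admissible $T$ supported in a closed cube with center $c_0$ and side $\ell_0$. Put $\ell_j=2^{-j}\ell_0$. Let $\lambda_i$ be the measure $\ell_i^{-k}dx$ on the family of cubes $x+[-\ell_i/2,\ell_i/2)^k$, and let $\nu_i$ be its restriction to the cubes of positive charge. Define

$$\mu_j=\sum_{i\ge j}4^{\,j-i}\nu_i .$$

Subsets of $\mathbb R^k$ and functions on $\mathbb R^k$ are applied to cubes through their centers.

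The mass of $\nu_i$ is at most the number of points in the support of $T$. It is at least $1$, because every grid of side $\ell_i$ contains a cube of positive charge. The measure $\mu_0$ is carried by $B(c_0,\ell_0)$. Moreover, for $\sigma$-compact sets $E$,

$$\mu_{j+1}\le4\mu_j,\qquad \mu_j(E)\le\mu_i\big(E+B(0,\ell_j/2)\big)\quad\text{for } i\ge j.\tag{5}$$

Indeed, if a cube has positive charge, so does one of its $2^k$ subcubes of half the side. Hence $\nu_i(E)\le\nu_{i+1}(E+B(0,\ell_i/4))$. Summing and iterating gives the second inequality in (5).

Given a center $c_j$, define

$$\chi_j(x)=\min\Big\{1,\Big(3-\frac{|x-c_j|}{R\ell_j}\Big)^+\Big\},\qquad\sigma_j=\chi_j\mu_j,\qquad\theta_j=\|\sigma_j\|.$$

Thus $\chi_j$ equals $1$ on $B(c_j,2R\ell_j)$ and vanishes outside $B(c_j,3R\ell_j)$. Let $\Gamma_j$ be the set of pairs of cubes whose centers are more than $3\ell_j$ apart. Put

$$\pi_j=\theta_j^{-2}(\sigma_j\otimes\sigma_j)|_{\Gamma_j},\qquad h_j=\|\pi_j\|\le1,\qquad H_j=h_0+\dots+h_j,$$

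and let $\rho_j$ be the first marginal of $\pi_j$. If $H_j\ge\varepsilon$, stop and set $J=j$. Otherwise continue with $c_{j+1}=\theta_j^{-1}\int x\,d\sigma_j$. Set $J=\infty$ if the process never stops.

**Lemma 2.3.** *One has $\theta_j\ge1/2$ for all finite $j\le J$. For $j<J$,*

$$|c_{j+1}-c_j|\le23\ell_j,\qquad \sigma_j\big(\mathbb R^k\setminus B(c_j,22\ell_j)\big)\le h_j\theta_j,\qquad(1-h_j)\theta_j\le\theta_{j+1}\le4\theta_j.\tag{6}$$

*In particular, $|c_i-c_j|\le46\ell_j$ for $j\le i\le J$.*

**Proof.** We carry along the induction hypothesis

$$\sigma_j\big(B(c_j,16\ell_j)\big)\ge\theta_j/8>0,$$

which holds for $j=0$. Let $j<J$, so that $h_j<\varepsilon$. By Fubini's theorem there is a point $x_j\in B(c_j,3R\ell_j)$ such that $\sigma_j$ has mass at most $h_j\theta_j$ outside $B(x_j,3\ell_j)$. This ball must meet $B(c_j,16\ell_j)$, so $|x_j-c_j|\le19\ell_j$. Also

$$|c_{j+1}-x_j|\le3\ell_j+6R\ell_jh_j\le4\ell_j.$$

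These facts give the first two inequalities in (6).

The support of $\chi_{j+1}$ now lies in the set where $\chi_j=1$, so $\theta_{j+1}\le4\theta_j$ by (5). Since $B(x_j,4\ell_j)\subseteq B(c_{j+1},16\ell_{j+1})$, (5) also gives

$$\sigma_{j+1}\big(B(c_{j+1},16\ell_{j+1})\big)\ge\mu_j\big(B(x_j,3\ell_j)\big)\ge(1-h_j)\theta_j\ge\theta_{j+1}/8.$$

This completes (6) and the induction. Finally, $\theta_j\ge\theta_0\prod_{i<j}(1-h_i)\ge1-\varepsilon$. □

The next lemma bounds the total competition that any one point meets during a round.

**Lemma 2.4.** *Fix $a\in\mathbb R^k$ and let $I=\{j\le J:|a-c_j|\le4R\ell_j\}$. Put*

$$b_j=\theta_j^{-1}\sigma_j\big(\mathbb R^k\setminus B(a,2\ell_j)\big)\quad\text{for } j\in I,$$

*and $b_j=0$ otherwise. Then $\sum_jb_j\le21$.*

**Proof.** By (6), $j+1\in I$ implies $j\in I$. Hence at most 20 indices $j\in I$ have $j+20\notin I$, and each contributes at most $1$.

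Suppose $j+20\in I$ and put $i=j+6$. Since $4R=2^{14}$, Lemma 2.3 gives $|a-c_i|\le47\ell_i$. Let

$$E=B(c_j,22\ell_j)\setminus B(a,2\ell_j),\qquad E'=E+B(0,\ell_j/2).$$

Every $x\in E'$ satisfies $|x-a|>96\ell_i$, and therefore

$$49\ell_i<|x-c_i|\le69\ell_j<2R\ell_i.$$

By (5) and (6),

$$\mu_j(E)\le\mu_i(E')=\sigma_i(E')\le h_i\theta_i\le4^6h_i\theta_j.$$

Thus $b_j\le h_j+4^6h_{j+6}$. These indices together contribute at most $(1+4^6)\varepsilon<1$. □

We now introduce the randomness. We use a known method of sampling from many measures at once; see [14] and [4, Section 2.1]. Let $\lambda=\sum_i\lambda_i$. Take a Poisson process of triples $(Q,r,t)$, with $r,t>0$ and intensity $\lambda\otimes dr\otimes dt$.

The *sample* from a finite nonzero measure $\rho=f\lambda$ is the cube $Q$ in the triple of least $t$ among those with $r<f(Q)$. It has law $\rho/\|\rho\|$. The samples from $f\lambda$ and $f'\lambda$ agree if the first triple below $\max\{f,f'\}$ lies below $\min\{f,f'\}$. Therefore

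$$\mathbb P\{\text{the samples from }\rho\text{ and }\rho'\text{ differ}\}\le\|\rho-\rho'\|/\|\rho\|.\tag{7}$$

Independently, take $\xi$ uniform on $(0,\varepsilon)$, and let $\tau=\inf\{j:H_j\ge\xi\}$. Then $\tau\le J$. The round ends in one of two ways.

If $\tau=\infty$, the output is $c=\lim c_j$. Since $\theta_j>0$ for all $j$, every neighborhood of $c$ contains a cube of positive charge. As $T$ has finite support, $T(c)$ is positive.

If $\tau<\infty$, then $h_\tau>0$. Let $Q$ be the sample from $\rho_\tau$. Start a new round with $T|_Q$ and the closure of $Q$, using fresh randomness.

The measure $\pi_j$ is symmetric and is carried by pairs of disjoint cubes of positive charge. So $T|_Q$ is admissible and has strictly smaller support, and there are only finitely many rounds. For the same reason, every fixed point $a$ satisfies

$$\mathbb P\{\tau<\infty,\ a\in Q\}\le1/2.\tag{8}$$

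The final output is $\Lambda(T)$. All configurations use the same sequence of random inputs. On the null event that a sample is undefined, we take the lexicographically first point of positive charge. Each step is measurable in the random inputs and in the points and charges of $T$. By Lemma 2.3, almost surely

$$\tau\ge j\quad\Longrightarrow\quad|\Lambda(T)-c_j|\le4R\ell_j.\tag{9}$$

We next compare the first rounds for $T$ and $T'=T+[a']-[a]$, where $a,a'$ lie in the starting cube and $\delta=|a'-a|_1>0$. Primes refer to $T'$. Let $Z$ be the set of cubes containing exactly one of $a,a'$. Let $j^*$ be the least $j\ge0$ with $\ell_j<64R\delta$, and put

$$\mathcal J=\{j<j^*: j\le J,\ j\le J'\}.$$

**Lemma 2.5.** *One has $|c_j-c_j'|\le64R\delta$ for $j\le\min\{J,J',j^*\}$, and*

$$\sum_{j\in\mathcal J}\ell_j\big(\|\rho_j-\rho_j'\|+\rho_j(Z)\big)\le C\delta.\tag{10}$$

**Proof.** The centers agree for $j=0$. Let $j\in\mathcal J$, suppose $|c_j-c_j'|\le64R\delta$, and write $\eta_j=\delta/\ell_j\le1/(64R)$. In particular $|c_j-c'_j|\le\ell_j$. We have

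$$|\sigma_j'-\sigma_j|\le\chi_j'|\mu_j'-\mu_j|+e_j,\qquad\text{where } e_j=|\chi_j'-\chi_j|\mu_j.$$

Only cubes in $Z$ change their charge, and $\lambda_i(Z)\le2\delta/\ell_i$. Those of side at most $\ell_j$ have centers in $B(a,\ell_j)$. With $I$ as in Lemma 2.4, both $\chi_j$ and $\chi_j'$ vanish on this ball unless $j\in I$. Put

$$\zeta_j=\sum_{i\ge j}4^{\,j-i}\lambda_i|_Z\quad\text{if } j\in I,\qquad \zeta_j=0\quad\text{otherwise}.$$

Then $\zeta_j$ dominates both $\chi_j'|\mu_j'-\mu_j|$ and $\sigma_j|_Z$, and

$$\|\zeta_j\|\le4\eta_j\le8\eta_j\theta_j,\qquad(\zeta_j\otimes\sigma_j)(\Gamma_j)\le8\eta_jb_j\theta_j^2.\tag{11}$$

Next, $|\chi_j'-\chi_j|\le64\eta_j$, and this difference vanishes outside the shell

$$A=\{x:(2R-1)\ell_j\le|x-c_j|\le(3R+1)\ell_j\}.$$

If $j=0$, then $\mu_0(A)=0$. If $j\ge1$, the shell lies in $B(c_{j-1},2R\ell_{j-1})$ and misses $B(c_{j-1},22\ell_{j-1})$. By (5) and (6),

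$$\mu_j(A)\le4h_{j-1}\theta_{j-1}\le8h_{j-1}\theta_j.$$

With $h_{-1}=0$, and since $h_{j-1}<\varepsilon$, we obtain

$$\|e_j\|\le512\,\eta_jh_{j-1}\theta_j,\qquad\|\sigma_j'-\sigma_j\|\le9\eta_j\theta_j.\tag{12}$$

If $j<\min\{J,J'\}$, then

$$c_{j+1}-c_{j+1}'=\theta_j^{-1}\int(x-c_{j+1}')\,d(\sigma_j-\sigma_j').$$

The integrand has norm at most $7R\ell_j$ on the supports. Hence $|c_{j+1}-c_{j+1}'|\le63R\delta$. By induction, the first assertion holds, and (11) and (12) hold throughout $\mathcal J$.

Expand $\sigma_j'\otimes\sigma_j'$ around $\sigma_j\otimes\sigma_j$. By (11) and (12), the difference has total variation on $\Gamma_j$ at most

$$\theta_j^2\eta_j\,(16b_j+1024h_{j-1}+81\eta_j).$$

Also $|\theta_j'/\theta_j-1|\le9\eta_j$, and (11) gives $\rho_j(Z)\le8\eta_jb_j$. Therefore

$$\|\rho_j-\rho_j'\|+\rho_j(Z)\le C\eta_j\,(b_j+h_{j-1}+h_j+\eta_j).$$

Multiply by $\ell_j$ and sum over $\mathcal J$. We have $\sum b_j\le21$, $\sum h_j\le1+\varepsilon$ and $\sum\eta_j\le1$. This proves (10). □

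**Proof of Theorem 2.2.** The points in Definition 2.1 can be projected onto $Q_0$ without increasing the cost. By the triangle inequality, it suffices to treat the single move considered above.

Say that the first rounds *agree* if $\tau=\tau'<j^*$ and both select the same cube $Q\notin Z$. We estimate the error when they do not agree.

If $\min\{\tau,\tau'\}\ge j^*$, then (9) and Lemma 2.5 give $|\Lambda(T)-\Lambda(T')|\le C\delta$.

Otherwise $\min\{\tau,\tau'\}=j\in\mathcal J$, and the same facts bound the error by $9R\ell_j$. If only one of $\tau,\tau'$ equals $j$, then $\xi$ lies between $H_j$ and $H_j'$. This has probability at most

$$\varepsilon^{-1}\sum_{i\le j}\|\rho_i-\rho_i'\|.$$

The probability that both equal $j$ is at most $h_j/\varepsilon$. By (7) and independence, the probability that both equal $j$ and the rounds do not agree is at most

$$\varepsilon^{-1}\big(\|\rho_j-\rho_j'\|+\rho_j(Z)\big).$$

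Since $\sum_{j\ge i}\ell_j\le2\ell_i$, (10) shows that disagreement contributes at most $C_1\delta$ to the expected error, with $C_1$ absolute.

Suppose now that the rounds agree. If $a,a'\notin Q$, then $T|_Q=T'|_Q$ and the outputs coincide. If $a,a'\in Q$, we face the same comparison with a configuration of smaller support. By (8), this case has probability at most $1/2$.

We conclude by induction on the size of the support of $T$, over all starting cubes. The expected error is at most $C_1\delta+\frac12(2C_1\delta)=2C_1\delta$. When the support is a single point, $\tau=\infty$ and the second term is absent. □

## 3. SELECTIONS FROM LIPSCHITZ MANIFOLDS

From now on $|\cdot|$ is the Euclidean norm and $\mathcal H^N$ is Hausdorff measure. As in [21] and [15], a set is a *Lipschitz manifold of dimension $N$* if, near each of its points, a $\mathcal C^1$ change of coordinates turns it into the graph of a Lipschitz mapping on an open subset of $\mathbb R^N$.

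A multifunction $S$ is *proto-differentiable* at $p$ for $z\in S(p)$ if the sets $t^{-1}[\operatorname{gph}S-(p,z)]$ converge as $t\searrow0$. The limit is the graph of the proto-derivative $DS(p|z)$. We call $S$ *proper* if it is locally bounded and has a closed graph relative to its parameter set.

Let $P\subseteq\mathbb R^N$ be open. For a locally integrable $s:P\to\mathbb R^k$, let $\operatorname{Var}(s,P)$ be the sum of the total variations of its $N$ distributional partial derivatives. For $e\in\mathbb R^N$, put $P_e=\{p:[p,p+e]\subset P\}$. Difference quotients converge to derivatives as distributions, so Fatou's lemma gives, for a bounded random function $s$,

$$\mathbb E\int_{P_e}|s(p+e)-s(p)|\,dp\le A|e|\ \text{ for all } e\quad\Longrightarrow\quad\mathbb E\operatorname{Var}(s,P)\le NA.\tag{13}$$

A point $p$ is a *regular value* of a locally Lipschitz mapping between subsets of $\mathbb R^N$ if the mapping is differentiable, with invertible derivative, at every preimage of $p$. Almost every value is regular, by Rademacher's theorem and the area formula. Each preimage of a regular value is isolated and has local degree $\pm1$. The configurations below are, off null sets, finite fibers of Borel sets, so they depend measurably on the parameters.

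**Proposition 3.1.** *Let $P\subseteq\mathbb R^N$ be open and connected. Let $S:P\rightrightarrows\mathbb R^k$ be proper, with $M=\operatorname{gph}S$ a Lipschitz manifold of dimension $N$. There is a Borel set $P_0\subseteq P$ of full measure with the following properties.*

(a) *For $p\in P_0$ the set $S(p)$ is finite. For each $z\in S(p)$, the proto-derivative $DS(p|z)$ exists and is linear, and*

$$z'-z=DS(p|z)(p'-p)+o(|p'-p|)\quad\text{as }(p',z')\to(p,z)\text{ in }M.\tag{14}$$

(b) *The parity of the number of points in $S(p)$ is the same for all $p\in P_0$.*

(c) *If $p,p'\in P_0$ and $[p,p']\subset P$, then, with $\mathbb A=\mathbb Z_2$,*

$$\mathbf d\big(S(p),S(p')\big)\le\sqrt k\ \mathcal H^1\big(M\cap([p,p']\times\mathbb R^k)\big).$$

**Proof.** Cover $M$ by countably many bi-Lipschitz charts $a\mapsto(g(a),h(a))$. Choose $P_0$ to consist of values that are regular for every $g$. The fibers over $P_0$ are compact and discrete, hence finite.

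If $(g(a),h(a))=(p,z)$ with $p\in P_0$, we may also assume that $h$ is differentiable at $a$, after removing another null set from $P_0$. Since $\nabla g(a)$ is invertible, $|a'-a|=O(|g(a')-p|)$ near $a$. This proves (a), with $DS(p|z)=\nabla h(a)\nabla g(a)^{-1}$.

Let $\Pi:M\to P$ be the projection. We use the degree modulo 2 on topological manifolds, which needs no orientation; cf. [8, VIII.4]. If $U\subseteq M$ is open, $E\subset P$ is compact and connected, and $U\cap\Pi^{-1}(E)$ is compact, then the degree of $\Pi|_U$ is constant on $E$. At a point of $P_0$ it counts the preimages in $U$ modulo 2. Taking $U=M$ and $E$ a path gives (b).

For (c), assume that $p\ne p'$ and that the compact set $\Sigma=\Pi^{-1}([p,p'])$ has finite length. Let $Y$ be the finite set of its points over $p$ or $p'$, and let $\Gamma$ be a component of $\Sigma$ that meets $Y$. There is a relatively open and closed subset $\Sigma'$ of $\Sigma$ that contains $\Gamma$ and no other points of $Y$. The degree property, with $U=M\setminus(\Sigma\setminus\Sigma')$, shows that $\Gamma\cap Y$ has even cardinality.

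A continuum of finite length is arcwise connected [10, Lemma 3.12]. So $\Gamma$ contains a finite tree through $\Gamma\cap Y$. Pair these points so as to minimize the total length of the joining paths in the tree. No two paths share an edge, since otherwise an exchange of partners would shorten them. The distances within the pairs therefore sum to at most $\mathcal H^1(\Gamma)$. Summing over components and projecting to $\mathbb R^k$ proves (c). □

We say that $S$ has *odd degree* if the parity in (b) is odd. For this it is enough that $S$ be single-valued on some set of positive measure.

**Theorem 3.2.** *In the setting of Proposition 3.1, suppose $S$ has odd degree. Then $S$ has a Borel selection $s$ on $P$ of locally bounded variation. The absolutely continuous part of its derivative has density*

$$\nabla s(p)=DS\big(p\,|\,s(p)\big)\quad\text{for almost every } p.$$

*If $S(P)$ is bounded, $s$ can be chosen so that*

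$$\operatorname{Var}(s,P)\le\kappa\,kN\,\mathcal H^N(\operatorname{gph}S).\tag{15}$$

**Proof.** The values of $S$ are nonempty on $P_0$, hence everywhere by properness. Suppose first that $S(P)$ lies in a cube and that $\mathcal H^N(M)<\infty$. Define $s(p)=\Lambda(S(p))$ on $P_0$. Elsewhere take the lexicographically first point of $S(p)$.

For $e\neq0$, Theorem 2.2, Proposition 3.1(c) and Fubini's theorem give

$$\begin{aligned}\mathbb E\int_{P_e}|s(p+e)-s(p)|\,dp&\le\kappa k\int_{P_e}\mathcal H^1\big(\Pi^{-1}([p,p+e])\big)\,dp\\&\le\kappa k|e|\int_{e^\perp}\mathcal H^1\big(\Pi^{-1}(q+\mathbb Re)\big)\,dq\\&\le\kappa k|e|\,\mathcal H^N(M).\end{aligned}$$

The last step is the coarea formula [11, 3.2.22]. By (13), some realization of $s$ satisfies (15).

In general, tile $P$ by a locally finite family of closed cubes. Over each cube the graph is compact and has finite area, so the preceding case applies to its interior. The resulting selections join to give a function of locally bounded variation [2, Corollary 3.89].

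Finally, let $p\in P_0$ be a point of approximate continuity of $s$. By (14), $s$ has approximate differential $DS(p|s(p))$ there. Almost everywhere, this is the density of the absolutely continuous part of the derivative [2, Theorem 3.83]. □

For equations in $\mathbb R^N$ we can use integer charges. We can also compare two different equations.

**Theorem 3.3.** *Let $\Omega\subset\mathbb R^N$ be bounded and open. There is a random rule that assigns a solution $s(g,p)\in\Omega$ of $g(a)=p$ to each Lipschitz mapping $g:\overline\Omega\to\mathbb R^N$ and each $p\notin g(\partial\Omega)$ with $\deg(g,\Omega,p)>0$, and has the following property.*

*Let $g_0,g_1$ have Lipschitz constant at most $L$, and put $g_t=(1-t)g_0+tg_1$. Let $P$ be an open set that misses $g_t(\partial\Omega)$ for all $t\in[0,1]$ and on which $g_0$ has positive degree. Then*

$$\mathbb E\int_P|s(g_1,p)-s(g_0,p)|\,dp\le\kappa NL^{N-1}\int_\Omega|g_1-g_0|\,da.\tag{16}$$

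*Consequently, on every component $P$ of $\mathbb R^N\setminus g(\partial\Omega)$ where its degree is nonzero, an $L$-Lipschitz mapping $g$ has a right inverse $s$ with*

$$\operatorname{Var}(s,P)\le\kappa N^2L^{N-1}\operatorname{vol}\Omega.$$

**Proof.** At a regular value $p$, put

$$T(g,p)=\sum_{g(a)=p}\operatorname{sgn}\det\nabla g(a)\,[a].$$

Its total charge is the degree. Set $s(g,p)=\Lambda(T(g,p))$, using a fixed cube containing $\Omega$. At other values take the lexicographically first solution.

Let $\phi$ be smooth with $|\nabla\phi|\le1$, and let $\psi\in\mathcal C_c^\infty(P)$. Write $\langle T,\phi\rangle=\sum_aT(a)\phi(a)$. By the area formula,

$$\Phi(t):=\int_\Omega\phi\,\psi(g_t)\det\nabla g_t\,da=\int_P\psi(p)\,\langle T(g_t,p),\phi\rangle\,dp.$$

For smooth mappings, Piola's identity gives

$$\partial_t\big[\psi(g_t)\det\nabla g_t\big]=\operatorname{div}\big[\psi(g_t)(\operatorname{adj}\nabla g_t)(g_1-g_0)\big].$$

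The functions $\psi(g_t)$ vanish near $\partial\Omega$, uniformly in $t$. Integration by parts, together with mollification in the Lipschitz case, yields

$$\Phi(1)-\Phi(0)=-\int_0^1\!\!\int_\Omega\psi(g_t)\,\big\langle\nabla\phi,(\operatorname{adj}\nabla g_t)(g_1-g_0)\big\rangle\,da\,dt.$$

Thus $|\Phi(1)-\Phi(0)|\le\int|\psi|\,d\mu$, where $\mu$ is the image of the measure $L^{N-1}|g_1-g_0|\,da\,dt$ under $(t,a)\mapsto g_t(a)$. Let $f$ be the density of the absolutely continuous part of $\mu$. Since $\psi$ is arbitrary,

$$|\langle T(g_1,p)-T(g_0,p),\phi\rangle|\le f(p)\quad\text{for almost every } p\in P.$$

Take the supremum over a countable family of such $\phi$ that is uniformly dense among the 1-Lipschitz functions on $\overline\Omega$. By Kantorovich duality and integrality of the assignment problem, this supremum is the least Euclidean cost of matching the positive and negative charges of $T(g_1,p)-T(g_0,p)$. Hence

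$$\mathbf d\big(T(g_0,p),T(g_1,p)\big)\le\sqrt N f(p)\quad\text{almost everywhere}.$$

Now (4) gives (16).

For the last assertion, a reflection reduces us to positive degree. Since $s(g-e,p)=s(g,p+e)$, we can apply (16) to $g$ and $g-e$ on $P_e$, and then use (13). □

The degree does more here than guarantee the existence of solutions, as the next example shows. A similar packing of discs appears in [17, Example 2.4].

**Example 3.4.** Identify $\mathbb R^2$ with $\mathbb C$. Choose a Lipschitz mapping $(\alpha,\beta)$ of the plane onto $[0,1]^2$ that vanishes for $|a|\ge1/2$. For $j\ge1$, put

$$\gamma_j(a)=\min\{1,(2-2|a|)^+\}\,\frac{e^{2\pi i\alpha(a)}}{j+\beta(a)}.$$

This mapping vanishes outside the unit disc and has Lipschitz constant $O(1/j)$. Its range is the segment $[0,1/j]$ together with the annulus $A_j=\{1/(j+1)\le|p|\le1/j\}$.

Let $\mathbb T$ be a flat torus in the unit ball of $\mathbb R^4$. Since $\sum j^{-2}<\infty$, it contains disjoint discs of radii $c/j$ for some $c>0$. Place a copy of $\gamma_j$, with rescaled argument, on the $j$th disc. The even indices define a Lipschitz mapping $g_0:\mathbb T\to\mathbb R^2$, and the odd indices define another, $g_1$. Put

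$$S(p)=\big(g_0^{-1}(p)\times\{0\}\big)\cup\big(g_1^{-1}(p)\times\{3\}\big).$$

The graph is a compact Lipschitz manifold of dimension 2, and $S(p)\ne\emptyset$ for $|p|\le1$. The degree is even, because $S(p)$ is empty for $|p|>1$.

On almost all of $A_j$, the last coordinate of any selection is $0$ or $3$ according to the parity of $j$. Since $\sum1/j=\infty$, no selection has bounded variation near the origin.

Now add the point $(0,6)\in\mathbb R^4\times\mathbb R$ to every value. The degree becomes odd, but every selection of least norm still has infinite variation.

## 4. VARIATIONAL INEQUALITIES AND KKT PAIRS

We begin with a fixed nonempty compact convex set $X\subset\mathbb R^n$ and the variational inequality

$$v\in G(x)+N_X(x).\tag{17}$$

Fix $L,r>0$. Let $\mathcal G$ be the class of mappings $G:X\to\mathbb R^n$ with $|G|\le L$ and Lipschitz constant at most $L$. Put

$$V=\{v:|v|<r\},\qquad \Omega=\{a:\operatorname{dist}(a,X)<L+r\}.$$

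**Theorem 4.1.** *There is a random rule that assigns a solution $x(G,v)$ of (17) to each $G\in\mathcal G$ and $v\in V$, such that for $v$ uniform on $V$ and independent of the rule,*

$$\mathbb E\,|x(G_1,v)-x(G_0,v)|\le\kappa n(L+1)^{n-1}\frac{\operatorname{vol}\Omega}{\operatorname{vol}V}\,\max_X|G_1-G_0|\tag{18}$$

*for all $G_0,G_1\in\mathcal G$. If $w\mapsto G_w\in\mathcal G$ is Lipschitz for the supremum norm on a bounded open set $W\subset\mathbb R^d$, then $w\mapsto x(G_w,v)$ has finite expected variation on $W$.*

**Proof.** We use Robinson's normal map [20],

$$g(a)=G(\operatorname{proj}_Xa)+a-\operatorname{proj}_Xa.$$

If $g(a)=v$, then $\operatorname{proj}_Xa$ solves (17). The mapping $g$ has Lipschitz constant at most $L+1$.

The points $a-g(a)$ lie in the closed $L$-neighborhood of $X$, which is convex. So for $x_0\in X$, the linear homotopy from $g$ to $a\mapsto a-x_0$ avoids $V$ on $\partial\Omega$. Hence $g$ has degree 1 on $V$.

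Put $x(G,v)=\operatorname{proj}_Xs(g,v)$. The class $\mathcal G$ is convex and the projection is nonexpansive, so (16) gives (18). The last assertion follows from (13). □

This covers games with compact convex strategy sets in which each payoff is concave in the player's own variable and has a Lipschitz partial gradient in that variable. After a random linear perturbation of the payoffs, however small, an exact Nash equilibrium can be chosen with Lipschitz dependence on the game in expectation. The constant depends on the size of the perturbation, as (18) shows.

We turn to the moving constraints (1). Recall that a set is *strongly amenable* if it is locally the inverse image of a closed convex set under a $\mathcal C^2$ mapping that satisfies the basic constraint qualification [22, 10.23]. Every closed convex set has this property.

**Theorem 4.2.** *Let $X$ be strongly amenable and let $W\subseteq\mathbb R^d$ be open and connected. Suppose that*

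(a) *the sets $C(w)$ are uniformly bounded for $w$ in compact subsets of $W$;*

(b) *condition (3) holds for all $w\in W$ and $x\in C(w)$;*

(c) *each $C(w)$ has odd Euler characteristic, as happens when it is nonempty and convex, or contractible.*

*Then $S_{\rm stat}$ has a selection of locally bounded variation on $\mathbb R^n\times W$. Its approximate differential is almost everywhere the proto-derivative of $S_{\rm stat}$ at the selected point. For almost every fixed $v$, the selection has locally bounded variation in $w$. If $w$ includes the canonical perturbation, the same conclusions hold for $S_{\rm KKT}$.*

**Proof.** Let $D=\{(w,x):x\in C(w)\}$. By (b) and [22, 6.14 and 10.26], the set $D$ is strongly amenable at its points with $w\in W$, and there

$$N_D(w,x)=\big\{(\nabla_wF^\top y,\ \nabla_xF^\top y+\nu):\ y\in N_K(F(w,x)),\ \nu\in N_X(x)\big\}.\tag{19}$$

Likewise $C(w)$ is strongly amenable, and $N_{C(w)}(x)$ consists of the second components in (19).

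Choose a smooth function $\beta$ with $\beta(t)=0$ for $t\le0$ and $\beta(t)=1$ for $t\ge1$. On $\mathbb R\times\mathbb R^n\times W$ define

$$\widetilde S(t,v,w)=\big\{(x,q):\ (q,\ v-\beta(t)G(w,x))\in N_D(w,x)\big\}.$$

Its graph is the image, under a $\mathcal C^1$ diffeomorphism, of the part of $\mathbb R\times\operatorname{gph}N_D$ over $W$. By [15, Corollary 2.7] it is a Lipschitz manifold of dimension $1+n+d$.

The multifunction $\widetilde S$ is proper. Its graph is closed, and over compact parameter sets $x$ is bounded by (a). The multipliers in (19) are bounded too: otherwise, dividing by their norms and passing to a limit would contradict (3). Hence $q$ is bounded.

For given $(t,v,w)$ and $x$, the possible vectors $q$ form a convex set. So whenever $\widetilde S(t,v,w)$ is finite, $q$ is determined by $x$. For $t<0$, we are then counting the solutions of $v\in N_{C(w)}(x)$.

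Fix $w$ and write $C=C(w)$. This set is compact and prox-regular [22, 13.32]. By [18] and compactness, there is an $r>0$ such that $\operatorname{proj}_C$ is single-valued and Lipschitz on the closure of $U=\{a:\operatorname{dist}(a,C)<r\}$, and

$$v\in N_C(x)\iff x=\operatorname{proj}_C(x+v)\qquad\text{for } x\in C,\ |v|<r.$$

The solutions thus correspond to the points $a\in U$ with $a-\operatorname{proj}_Ca=v$. On the ball $|v|<r$, the degree of this mapping is the fixed point index of the retraction $\operatorname{proj}_C$. By the Lefschetz-Hopf theorem [8, VII.6], it equals the Euler characteristic of $C$. The number of solutions is therefore odd for almost every such $v$. By Fubini's theorem and Proposition 3.1(b), $\widetilde S$ has odd degree.

For $t\ge1$, the multifunction $S_1=\widetilde S(t,\cdot,\cdot)$ does not depend on $t$, so it also has odd cardinality almost everywhere. As above, it is proper and its graph is a Lipschitz manifold, now of dimension $n+d$. Theorem 3.2 supplies a selection $(x,q)$ from $S_1$.

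By (19), the component $x$ is a selection from $S_{\rm stat}$. If $w$ includes the canonical perturbation, the $u$-component of $q$ is $y$, and we obtain a selection from $S_{\rm KKT}$.

At almost every $(v,w)$, the vector $q$ is determined by $x$. By properness, convergence in either reduced graph to a point over such a parameter lifts to convergence in $\operatorname{gph}S_1$. Hence proto-differentiability and (14) pass to the reduced graphs, which gives the assertion about derivatives. The assertion for fixed $v$ follows by slicing [2, Theorem 3.103]. □

No second-order condition and no uniqueness of multipliers enter Theorem 4.2. Four elementary examples explain the form of the statements.

*Jumps must be allowed.* The stationary points of $x^4/4-x^2/2-vx$ have no continuous selection on $\mathbb R$, and hence no locally absolutely continuous one.

*Lipschitz estimates can hold only in the mean.* The unique stationary point of $x^4/4-vx$ is $v^{1/3}$. Thus, contrary to a remark in the introduction of [15], single-valuedness and the manifold property do not imply local Lipschitz continuity.

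*Some tilts must be excluded.* In (17) take $X=[-1,1]$ and $G_w(x)=e^{-1/w^2}\sin(1/w)$, with $G_0=0$. At $v=0$, every selection passes between $-1$ and $1$ infinitely often near $w=0$.

*Some topological hypothesis is needed for general $G$.* If $C(w)$ is the unit circle and $G(x)=(-x_2,x_1)$, then (2) has no solution for $|v|<1$.

Our rule uses the whole solution set, so it does not provide an efficient algorithm. In the optimization case, the selected KKT point need not be a minimizer. We also do not know the best constant $\kappa$.
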